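# One-fit e-values: finite-sample Conditional Independence Testing with a convex model trained on all the data

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on the whole sample has already seen the feature under test. Exact conditional independence tests therefore usually refit it, hold data out, or train it on an altered design. We show that convex learners need none of these devices. Consider a linear predictor fitted with a smooth convex loss and any convex penalty that does not depend on the design. Suppose that the conditional density of each feature given the others is known. An explicit formula turns this single fit into an e-value for every feature. It controls the type-I error and the false discovery rate (FDR) for every sample size, dimension and response law.

For conditionally Gaussian features, the formula is an exact counterpart of degrees-of-freedom debiasing. In partially linear models with a loss based on residuals, it gives closed-form confidence intervals with finite-sample coverage and no sparsity assumption. In the Gaussian linear model, it attains the optimal detection threshold at small levels for every prediction-consistent least-squares fit with a coercive convex penalty. For the Lasso under sparsity conditions, a calibrated version has optimal asymptotic power at every fixed level. Validity also extends to nonlinear models with a fixed Lipschitz representation and a strongly convex penalty.

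## 1. Introduction

Conditional independence testing (CIT) asks whether a feature carries information about a response once the other features are known. An analyst who asks this has often fitted a predictive model to all the available data already. It is natural to want valid tests from that model, with no further training.

Reyero Lobo, Thirion and Neuvial (2026) set this goal for *Semi-knockoffs*: a pre-trained model, no train–test split, and finite-sample control of the type-I error and the FDR. Their finite-sample theorems require the conditional expectation $\mathbb E[X^j\mid X^{-j},y]$, which depends on the unknown response law. When it is estimated, they prove a stability bound for regularized linear learners and conjecture that control persists.

The difficulty is that a null feature affects an in-sample fit on the same scale as the signals one hopes to detect. Showing that the effect is small is thus not enough. Debiasing methods remove its leading term, but leave a remainder that must be controlled through assumptions on the data.

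We account for this effect exactly when the learner is convex. The idea is to move the tested column a fixed distance along the residual of the fit. This direction depends on the column itself, yet convexity makes the move one-to-one. Its Jacobian determinant involves only the fitted coefficient and one matrix shared by all features. A change of variables then gives an e-value.

Our contributions are the following:

- We construct **one-fit e-values** for linear predictors with a smooth convex loss and a convex penalty. Given the conditional densities of the features, they control the type-I error and the FDR for every response law (Theorems 3.3 and 3.6).
- For conditionally Gaussian features, we give **exact versions of debiased inference**: confidence intervals in partially linear models, and a corrected $z$-test (Theorems 4.2 and 4.3).
- In the Gaussian linear model, we prove **optimal power** at small levels under prediction consistency, and at fixed levels for a sufficiently sparse Lasso (Theorem 4.4).
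- We bound the effect of estimating the conditional mean (Proposition 4.5). We also extend validity to strongly convex fits on a fixed nonlinear representation (Theorem 5.1).

**Notation:** The design $X\in\mathbb R^{n\times p}$ has columns $X^j$ and rows $X_i$, and $X^{-j}$ omits column $j$. The response vector is $y$. The null set is $\mathcal H_0=\{j:X^j\perp\!\!\!\perp y\mid X^{-j}\}$. An e-value is a nonnegative statistic whose null expectation is at most one. We write $\bar\Phi$ for the standard normal tail function and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Unmarked norms are Euclidean, and all data-dependent objects are taken to be measurable.

## 2. Related work

### 2.1 Model-X tests

The conditional randomization test of Candès et al. (2018) is exact, but refits the model for each feature and each resample. Its distilled version (Liu et al., 2022) needs one refit per feature, or one per selected feature for the Lasso. The holdout version (Tansey et al., 2022) needs one fit and a data split. Knockoffs use one fit on an augmented design.

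Sequential e-values evaluate each observation with a model trained on earlier ones (Shaer et al., 2023; Reyero-Lobo et al., 2026). Zheng and Zhang (2026) avoid splitting by fitting a model that does not use the assignments being randomized. Our model is the ordinary fit to the full data, tested feature included.

### 2.2 Debiased estimators

Debiasing goes back to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The closest work to ours is Bellec and Zhang (2023). They use first- and second-order Stein formulas to prove asymptotic normality of debiased convex estimators under Gaussian designs. Bellec (2022) treats general losses in single-index models. The local structure of the derivative in Lemma B.2 appears in those papers under their regularity conditions.

Celentano, Montanari and Wei (2023) control the debiased Lasso on average over coordinates. For an exact test of a single coordinate, they refit without it. To our knowledge, no earlier result gives exact finite-sample error control from the debiased fit itself for general convex penalties.

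### 2.3 Changes of variables

The density of a data-dependent shift is classical (Ramer, 1974; Üstünel and Zakai, 2000). Jacobians of optimality conditions are also used for sampling Lasso solutions (Zhou, 2014). Our new ingredient is the global injectivity of the shift along the normalized residual. For linear predictors, it needs no strong convexity or stability assumption.

## 3. One-fit e-values

**Assumption 3.1 (Convex learner).** The model is $\widehat m(x)=x^\top\widehat\theta$, where
$$\widehat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \ell(X\theta)+g(\theta).$$
The loss $\ell:\mathbb R^n\to\mathbb R$ is convex with a 1-Lipschitz gradient. The penalty $g:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. Both may depend on $y$, but not on $X$.

Any finite Lipschitz constant can be reduced to one by rescaling the objective. This covers the squared, logistic, Huber and squared hinge losses. The penalty can be the Lasso, ridge, group Lasso, SLOPE, total variation, a convex constraint, or zero.

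**Assumption 3.2 (Known feature density).** Given $X^{-j}$, the column $X^j$ has a known Lebesgue density $f_j$ on $\mathbb R^n$.

The *residual* is $r=-\nabla\ell(X\widehat\theta)$. Call the fit *regular* if the set of minimizers is nonempty and bounded and $r\ne0$. We do not assume regularity: the procedures make no discovery when it fails. For a regular fit, put
$$w=\frac r{\|r\|},\qquad \kappa_j=\frac{\widehat\theta_j}{\|r\|},\qquad \Pi=I-ww^\top .$$

Let $r(\zeta)$ be the residual obtained with the shifted loss $\ell(\cdot+\zeta)$. Define $V$ as the derivative at zero of
$$\zeta\longmapsto-\Pi\,r(\zeta),\qquad \zeta\in w^\perp,$$
and set $V=0$ if this derivative does not exist. The operator $V$ is symmetric with eigenvalues in $[0,1]$ (Lemma B.2). Its trace $d=\operatorname{tr}V$ counts the residual degrees of freedom.

For standard learners, $V$ is available from the fit. If $\ell$ and $g$ are $C^2$ and the objective has an invertible Hessian, then
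$$V=\Pi\big(W-WX(X^\top WX+\nabla^2g)^{-1}X^\top W\big)\Pi,\qquad W=\nabla^2\ell .$$
For the squared-loss Lasso, suppose that the $\widehat s$ active columns are linearly independent and the inactive optimality conditions are strict. With $H$ the projection on the active columns,
$$V=\Pi(I-H)\Pi,\qquad d=n-\widehat s-1+\|Hw\|^2 .$$

For $t\in\mathbb R$, the **one-fit e-value** of feature $j$ is
$$E_j(t)=\frac{f_j(X^j-tw)}{f_j(X^j)}\ \det(I+t\kappa_jV)\ \mathbf 1\{1+t\kappa_j>0\}.\tag{1}$$
We set $E_j(t)=0$ if the fit is not regular.

### 3.1 Type-I error control

**Theorem 3.3 (Validity).** Under Assumptions 3.1 and 3.2, for every $j\in\mathcal H_0$ and $t\in\mathbb R$,
$$\mathbb E\big[E_j(t)\mid X^{-j},y\big]\le1 .$$
In particular, rejecting when $E_j(t)\ge1/\alpha$ has level $\alpha$.

The fitted model can be misspecified, and $p$ can be arbitrarily large.

The proof compares two fits whose designs differ only in column $j$. If these columns are $x$ and $x'$, convexity gives
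$$\|w-w'\|^2\le(x-x')^\top(\kappa w'-\kappa'w).\tag{2}$$
If $x-tw=x'-tw'$, the right side equals $-\tfrac t2(\kappa+\kappa')\|w-w'\|^2$. When $1+t\kappa$ and $1+t\kappa'$ are positive, this forces $w=w'$ and hence $x=x'$. The determinant in (1) is the Jacobian of this one-to-one map.

**Remark 3.4 (Tuning).** If the penalty is chosen from $M$ candidates by any rule, including cross-validation, then $E_j(t)/M$ is valid. The average of the $M$ e-values is also valid.

**Remark 3.5 (Convexity cannot be dropped).** Let all entries of $X$ and $y$ be independent standard Gaussians, and use the squared loss. Constrain $\theta_1=1$, with exactly one other coordinate equal to one and the rest zero. For fixed $n\ge2$ and $p\to\infty$, we have $V=I$ and $\|r\|\to0$ in probability. Hence $E_1(1)\to\infty$ in probability, although feature 1 is null.

### 3.2 FDR control

The e-BH procedure of Wang and Ramdas (2022) allows arbitrary dependence between the e-values.

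> **Algorithm 1: One-fit selection**
>
> **Input:** the data, the fit $\widehat\theta$, a level $q$, and fixed probability measures $\pi_1,\dots,\pi_p$ on $\mathbb R$.
>
> 1. Compute $w$ and the eigenvalues of $V$, once.
> 2. For each $j$, compute $e_j=\int E_j(t)\,\pi_j(dt)$.
> 3. Sort them as $e_{(1)}\ge\dots\ge e_{(p)}$. Let $K$ be the largest index with $e_{(K)}\ge p/(qK)$, or zero if there is none.
>
> **Return** the $K$ features with the largest e-values.

**Theorem 3.6 (FDR control).** If Assumption 3.1 holds and Assumption 3.2 holds for every $j$, Algorithm 1 has FDR at most $q|\mathcal H_0|/p$.

## 4. Exact debiased inference

**Assumption 4.1 (Gaussian feature).** Given $X^{-j}$, we have $X^j\sim\mathcal N(\nu_j,\sigma_j^2I_n)$, where the function $\nu_j$ of $X^{-j}$ and the constant $\sigma_j>0$ are known.

Dropping the index $j$, write
$$\xi=\frac{X^j-\nu_j}{\sigma_j},\qquad a=\xi^\top w,\qquad k=\sigma_j\kappa_j .$$
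By concavity, $\log(1+x\lambda)\ge\lambda\log(1+x)$ for $\lambda\in[0,1]$ and $x>-1$. So when $1+tk>0$,
$$E_j(\sigma_jt)=e^{ta-t^2/2}\det(I+tkV)\ \ge\ e^{ta-t^2/2}(1+tk)^d .\tag{3}$$
The lower bound needs only the trace of $V$. To first order in $k$, its logarithm is $t(a+dk)-t^2/2$, where $a+dk$ is a debiased $z$-statistic with a degrees-of-freedom adjustment.

### 4.1 Confidence intervals

**Theorem 4.2 (Finite-sample coverage).** Let Assumptions 3.1 and 4.1 hold with $\ell(u)=\ell_0(y-u)$, where $\ell_0$ and $g$ are deterministic. Suppose that, for some real $\beta_j$,
$$y-\beta_jX^j\perp\!\!\!\perp X^j\mid X^{-j}.$$
Put $z=\sqrt{2\log(2/\alpha)}$ and
$$I_j=\left(\widehat\theta_j-\frac{\|r\|}{\sigma_jz}\big(e^{z(z-a)/d}-1\big),\ \ \widehat\theta_j+\frac{\|r\|}{\sigma_jz}\big(e^{z(z+a)/d}-1\big)\right),$$
with $I_j=\mathbb R$ if the fit is not regular or $d=0$. Then $\mathbb P(\beta_j\in I_j)\ge1-\alpha$.

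Replacing $e^x-1$ by $x$ gives the familiar form
$$\widehat\theta_j+\frac{(X^j-\nu_j)^\top r}{\sigma_j^2\,d}\ \pm\ \frac{z\|r\|}{\sigma_j\,d}.$$
Two changes therefore make the debiased interval valid in finite samples: the exponential correction, and the use of $z$ in place of the normal quantile. The other features can act densely and nonlinearly, and the noise needs no moments. Taking $\beta_j=0$ shows that rejecting when $0\notin I_j$ has level $\alpha$ under every null response law.

### 4.2 Recovering the normal quantile

The multiplier $z$ is sharp to first order as $\alpha\to0$, but conservative at a fixed level. We remove this loss by letting the length of the shift depend on the statistic.

Fix $\alpha\in(0,1)$ and a constant $D>0$, which serves as a guess of $d$. Put $Z=a+Dk$ and, when $Z>z_\alpha$,
$$t=\tau(Z),\qquad \tau(x)=x-\bar\Phi^{-1}\big(\bar\Phi(x)/\alpha\big).$$
Let $G$ be the event that the fit is regular, $Z>z_\alpha$, and $\|\xi-tw\|^2<4D(1+tk)$. On $G$, define
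$$S=\nabla Z^\top(I-t\nabla w)^{-1}w,\qquad R=\min(S,1)\,e^{-tDk}\det(I+tkV),$$
and set $R=0$ elsewhere. The derivatives are taken in $\xi$ with $X^{-j}$ and $y$ fixed. They exist for almost every $\xi$ with a regular fit, and we set $R=0$ if they do not.

**Theorem 4.3 (Corrected $z$-test).** Under Assumptions 3.1 and 4.1, for every $j\in\mathcal H_0$ and $D>0$,
$$\mathbb E[R\mid X^{-j},y]\le\alpha .$$
Hence rejecting with probability $\min(R,1)$ has level $\alpha$. Moreover, almost surely on $G$,
$$S\ge1-\frac{\|\xi-tw\|^2}{4D(1+tk)}>0.\tag{4}$$

Replacing $S$ by the bound (4) preserves validity and avoids feature-specific derivatives. For the Lasso, these derivatives have a closed form, given in Appendix B.6. The opposite tail is tested by changing the sign of the feature.

### 4.3 Optimal power

Consider a sequence of models $y=X\beta+\varepsilon$ with $n\to\infty$ and arbitrary $p=p_n$. The rows of $X$ are i.i.d. centered Gaussian with known invertible covariance, and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$. The procedures do not use the noise level. Take $\ell(u)=\frac12\|y-u\|^2$ and a deterministic coercive penalty satisfying Assumption 3.1. Put
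$$\mathcal E=\|X(\widehat\theta-\beta)\|,\qquad \mu_n=\sqrt n\,\sigma_j\beta_j .$$
A test is *valid* if it has level $\alpha$ under every response law for which $j$ is null.

**Theorem 4.4 (Power).** In this model, assume prediction consistency: $\mathbb E[\mathcal E^2]=o(n)$.

**(a)** Let $\alpha\to0$ with $\log(1/\alpha)=o(n)$. Put $z=\sqrt{2\log(2/\alpha)}$ and fix $\eta\in(0,1)$. If $|\mu_n|\ge(1+\eta)z$, then $\mathbb P(0\notin I_j)\to1$. If $|\mu_n|\le(1-\eta)z$, every valid test has power tending to zero.

**(b)** Let $\alpha$ be fixed and $\mu_n\to\mu\in[0,\infty)$. Suppose the learner is the Lasso, with
$$\widehat s\log(2p)=o_{\mathbb P}(n),\qquad \widehat s\,\mathcal E=o_{\mathbb P}(n).$$
Then the corrected $z$-test with $D=n$ has power tending to $\bar\Phi(z_\alpha-\mu)$. No valid test has larger limiting power.

Both comparisons include tests that refit arbitrarily often. Part (a) needs no rate of convergence. Under the usual rates $\widehat s=O_{\mathbb P}(s_0)$ and $\mathbb E[\mathcal E^2]=O(s_0\log p)$, part (b) applies when $s_0\log p=o(n)$ and $s_0^3\log p=o(n^2)$. If these conditions fail, the tests remain valid.

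### 4.4 Double robustness

Let $\widehat\nu_j$ be any estimate of $\nu_j$, possibly computed from the same data, with $\sigma_j$ still known. Let $\widehat E_j$ be the resulting plug-in e-value. Put $B_j=|w^\top(\widehat\nu_j-\nu_j)|/\sigma_j$, or zero if the fit is not regular.

**Proposition 4.5 (Estimated conditional mean).** Under Assumptions 3.1 and 4.1, for $j\in\mathcal H_0$ and $\eta\ge0$,
$$\mathbb P\big(\widehat E_j(\sigma_jt)\ge1/\alpha\big)\le\alpha e^{|t|\eta}+\mathbb P(B_j>\eta).$$
If $g=\lambda\|\cdot\|_1$, $\nu_j=X^{-j}\gamma$ and $\widehat\nu_j=X^{-j}\widehat\gamma$, then every regular fit satisfies
$$B_j\le\frac{\lambda}{\|r\|}\cdot\frac{\|\widehat\gamma-\gamma\|_1}{\sigma_j}.$$

The bound is the product of an observable factor from the predictive model and the error of the feature model. It needs no assumption on the response.

## 5. Nonlinear models

Now let $\widehat m(x)=\langle\widehat\theta,\Psi(x)\rangle$, where $\Psi$ is a fixed map into a Hilbert space. Examples are kernel machines, and externally trained networks whose last layer is fitted on the data. The parameter minimizes
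$$\ell\big((\langle\theta,\Psi(X_i)\rangle)_{i\le n}\big)+g(\theta),$$
with $\ell$ and $g$ as in Assumption 3.1. Define $r$ and $w$ as before.

To target nonlinear effects, fix a weight $\omega:\mathbb R^p\to[-1,1]$ that is $L_\omega$-Lipschitz in coordinate $j$. Put $v=(w_i\,\omega(X_i))_{i\le n}$.

**Theorem 5.1 (Nonlinear validity).** Suppose Assumption 3.2 holds, $\Psi$ is $L$-Lipschitz in coordinate $j$, and $g$ is $\lambda$-strongly convex. For $t\in\mathbb R$, let $G_t$ be the observable event
$$r\ne0,\qquad |t|L_\omega\|w\|_\infty\le\frac12,\qquad \frac{2|t|L\|\widehat\theta\|}{\|r\|}+\frac{t^2L^2}{\lambda}<1 .$$
For $j\in\mathcal H_0$, the following statistic is an e-value:
$$\mathbf 1_{G_t}\ \frac{f_j(X^j-tv)}{f_j(X^j)}\ \big|\det(I-t\nabla_{X^j}v)\big| .$$

Here the determinant depends on the feature, although it still involves only derivatives at the observed fit. We prove no power result for this extension.

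## 6. Discussion

For convex learners and known continuous feature laws, finite-sample CIT does not require a train–test split or a refit. The reuse of the data is paid for by an explicit determinant. For Gaussian features, the first-order term of this determinant is the classical debiasing correction.

The results are not fully model-agnostic, and they do not settle the conjecture about the Semi-knockoff statistic itself. Trees and networks trained end to end are outside their scope, and Remark 3.5 shows that formula (1) can fail without convexity. Discrete features are not covered. Power under non-Gaussian designs and numerical performance remain to be studied.

## Appendix A. Mathematical tools

**Lemma A.1 (Baillon and Haddad, 1977).** If $\ell$ is convex with a 1-Lipschitz gradient, then
$$\|\nabla\ell(u)-\nabla\ell(u')\|^2\le(\nabla\ell(u)-\nabla\ell(u'))^\top(u-u').$$

**Theorem A.2 (Mignot, 1976; see also Alberti and Ambrosio, 1999).** Let $M$ be a monotone set-valued map with nonempty values on an open subset of $\mathbb R^n$. At almost every $x$ in this set, $M(x)$ is a singleton and there is a matrix $A$ such that
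$$\sup_{u\in M(x+h)}\|u-M(x)-Ah\|=o(\|h\|).$$

**Theorem A.3 (Change of variables; Fremlin, 2001, 263D).** Let $A\subset\mathbb R^n$ be measurable. Let $T:A\to\mathbb R^n$ be injective and differentiable relative to $A$ at each point. For every probability density $f$,
$$\int_Af(Tx)\,|\det\nabla T(x)|\,dx=\int_{T(A)}f\le1 .$$

## Appendix B. Proofs

In B.1–B.3, we fix $X^{-j}$ and $y$ and write $x$ for column $j$. A *solution at $(x,\zeta)$* is a minimizer $\theta$ of $\ell(X\theta+\zeta)+g(\theta)$. Its residual is $r=-\nabla\ell(X\theta+\zeta)$, and we put $b=\theta_j$.

### B.1 Comparing two fits

**Lemma B.1.** Solutions at $(x,\zeta)$ and $(x',\zeta')$ satisfy
$$\|r-r'\|^2\le(x-x')^\top(br'-b'r)-(r-r')^\top(\zeta-\zeta').\tag{5}$$
If both offsets vanish and both residuals are nonzero, then (2) holds. If in addition $x-tw=x'-t'w'$, then
$$\Big(1+\frac{t\kappa+t'\kappa'}2\Big)\|w-w'\|^2\le(t-t')(\kappa-\kappa').\tag{6}$$

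*Proof.* Lemma A.1 gives
$$\|r-r'\|^2\le-(r-r')^\top(X\theta-X'\theta'+\zeta-\zeta').$$
Optimality gives $X^\top r\in\partial g(\theta)$ and $X'^\top r'\in\partial g(\theta')$. Since $\partial g$ is monotone,
$$0\le(X^\top r-X'^\top r')^\top(\theta-\theta').$$
In the sum of these two inequalities, the terms involving the designs reduce to
$$r'^\top(X-X')\theta-r^\top(X-X')\theta'.$$
Only column $j$ differs, so (5) follows.

For (2), divide by $\|r\|\|r'\|$ and use
$$\|r-r'\|^2\ge\|r\|\|r'\|\,\|w-w'\|^2.\tag{7}$$
Finally, if $x-x'=tw-t'w'$, the right side of (2) equals
$$(t-t')(\kappa-\kappa')-(1-w^\top w')(t\kappa+t'\kappa').$$
Since $\|w-w'\|^2=2(1-w^\top w')$, this gives (6). ∎

Taking $(x,\zeta)=(x',\zeta')$ in (5) shows that the residual does not depend on the chosen minimizer.

### B.2 The Jacobian

**Lemma B.2.** The set $\Omega$ of columns giving a regular fit is open. On it, $V$ is symmetric and $0\preceq V\preceq I$. At almost every $x\in\Omega$, the coefficient $b$ is unique, $w$ and $\kappa$ are differentiable, and
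$$\det(I-t\nabla w)=\det(I+t\kappa V)\qquad\text{for all }t.$$

*Proof. Step 1: local bounds.* Let $x\in\Omega$. Take a closed ball centered at a minimizer and containing all minimizers in its interior. By lower semicontinuity, the objective exceeds its minimum by some $3\eta>0$ on the boundary sphere.

For $(x',\zeta)$ near $(x,0)$, the loss term changes by less than $\eta$ on the ball. By convexity, the perturbed problem has minimizers, and all of them lie in the ball. As $(x',\zeta)\to(x,0)$, their limit points are solutions at $(x,0)$. The residual, being unique, is therefore continuous. It follows that $\Omega$ is open and that $\kappa$ is locally bounded, uniformly over minimizers.

*Step 2: the operator $V$.* The optimal value is a convex function of $\zeta$. Near zero, $-r(\zeta)$ is a continuous selection of its subgradient, hence its gradient. When the derivative defining $V$ exists, it is thus a Hessian on $w^\perp$ and is symmetric. Applying (5) with $x=x'$ gives $\|V\zeta\|^2\le\zeta^\top V\zeta$, so $0\preceq V\preceq I$.

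*Step 3: differentiability.* On a small ball in $\Omega$, choose $c>0$ with $|\kappa|\le c/2$. Write $\delta=x-x'$. By (2),
$$\delta^\top\Big(\frac w{c+\kappa}-\frac{w'}{c+\kappa'}\Big)
=\frac{c\,\delta^\top(w-w')-\delta^\top(\kappa w'-\kappa'w)}{(c+\kappa)(c+\kappa')}
\le\frac{c\|\delta\|\|w-w'\|-\|w-w'\|^2}{(c+\kappa)(c+\kappa')}.$$
The last numerator is at most $c^2\|\delta\|^2/4$, and the denominator is at least $c^2/4$. Hence the set-valued map $x\mapsto x-w/(c+\kappa)$ is monotone.

By Theorem A.2, the nonzero vector $w/(c+\kappa)$ is single-valued and differentiable almost everywhere. Its direction is $w$ and its norm determines $\kappa$, so the same holds for $w$ and $\kappa$. Fix such a point $x$.

*Step 4: the derivative on $w^\perp$.* Let $h\in w^\perp$ tend to zero. Use primes for a solution at $(x+h,0)$ and double primes for a solution at $(x,bh)$. Rearranging (5),
$$\|r'-r''\|^2\le(b-b')\,h^\top(r'-r'')+(b'-b'')\,h^\top r'.$$
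Step 1 and the uniqueness of $b$ give $b',b''\to b$. Also,
$$h^\top r'=\|r'\|\,h^\top(w'-w)=O(\|h\|^2).$$
It follows that $\|r'-r''\|=o(\|h\|)$.

Since $\|w\|=1$, the range of $\nabla w$ lies in $w^\perp$. Therefore
$$\Pi\,r(bh)=\Pi r'+o(\|h\|)=\|r\|\,(\nabla w)h+o(\|h\|).$$
If $b=0$, this shows that $\nabla w$ vanishes on $w^\perp$. If $b\ne0$, it shows that the derivative defining $V$ exists. In both cases, $\nabla w=-\kappa V$ on $w^\perp$.

Thus $I-t\nabla w$ acts on $w^\perp$ as $I+t\kappa V$, and sends $w$ into $w+w^\perp$. It is block triangular with the stated determinant. ∎

### B.3 Error control: Theorems 3.3 and 3.6

Let $A$ be the set of points of $\Omega$ at which Lemma B.2 applies and $1+t\kappa>0$. Define $Tx=x-tw(x)$ on $A$.

If $Tx=Tx'$, then (6) with $t'=t$ gives $w=w'$, hence $x=x'$. So $T$ is injective. Its Jacobian determinant is $\det(I+t\kappa V)$, which is positive on $A$.

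Under the null, $X^j$ has density $f_j$ given $(X^{-j},y)$. By Theorem A.3,
$$\mathbb E[E_j(t)\mid X^{-j},y]=\int_{A\cap\{f_j>0\}}f_j(Tx)\det\nabla T(x)\,dx\le1 .$$
Markov's inequality gives the level, which proves Theorem 3.3.

In Algorithm 1, each selected feature satisfies $1/K\le qe_j/p$. The false discovery proportion is therefore at most $(q/p)\sum_{j\in\mathcal H_0}e_j$. Taking expectations proves Theorem 3.6. ∎

### B.4 Coverage: Theorem 4.2

Replace $y$ by $y-\beta_jX^j$, and translate coordinate $j$ of the parameter and of the penalty by $\beta_j$. This leaves $r$, $V$ and regularity unchanged. Feature $j$ is now null, and $k$ becomes
$$k^\star=\sigma_j(\widehat\theta_j-\beta_j)/\|r\|.$$

Apply Theorem 3.3 and (3) at $t=\pm z$, noting that $2/\alpha=e^{z^2/2}$. Outside an event of probability at most $\alpha$, every regular fit with $d>0$ satisfies
$$1\pm zk^\star<e^{z(z\mp a)/d}.$$
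Indeed, this is automatic when the left side is nonpositive, and otherwise follows from the e-value being below $2/\alpha$. These two inequalities say that $\beta_j\in I_j$. ∎

### B.5 The corrected $z$-test: Theorem 4.3

Condition on $(X^{-j},y)$ and use $\xi$ as the variable. Inequalities (2) and (6), and Lemma B.2, hold with $(\xi,k)$ in place of $(x,\kappa)$.

*The function $\tau$.* Let $\varphi$ be the normal density and put $h(x)=x-\tau(x)$. Then $\bar\Phi(h(x))=\bar\Phi(x)/\alpha$, so $h(x)<x$. Differentiating gives
$$h'(x)=\frac{\varphi(x)}{\alpha\varphi(h(x))}=\frac{\varphi(x)/\bar\Phi(x)}{\varphi(h(x))/\bar\Phi(h(x))}\ge1,$$
because the normal hazard rate is increasing. Hence
$$\tau'(x)\le0,\qquad (1-\tau'(x))\,e^{x\tau(x)-\tau(x)^2/2}=1/\alpha.\tag{8}$$

*Injectivity.* Define $T\xi=\xi-\tau(Z)w$ on $G$, after removing the null set of Lemma B.2. Suppose $T\xi=T\xi'=u$. If $t=t'$, then (6) gives $\xi=\xi'$.

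Otherwise we may assume $t>t'$, which implies $Z<Z'$. Put $\Delta=\|w-w'\|$ and $c=1+(tk+t'k')/2$. The definition of $G$ gives $4Dc>\|u\|^2$. Since $Z=u^\top w+t+Dk$, inequality (6) yields
$$Z-Z'\ \ge\ -\|u\|\Delta+(t-t')+\frac{Dc\,\Delta^2}{t-t'}\ \ge\ \big(2\sqrt{Dc}-\|u\|\big)\Delta\ \ge\ 0 .$$
This is a contradiction, so $T$ is injective.

*The bound on $S$.* Let $v=(I-t\nabla w)^{-1}w$, and use dots for derivatives in direction $v$. Then $v=w+t\dot w$ with $\dot w\perp w$. Apply (2) to $\xi$ and $\xi+\epsilon v$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives
$$\|\dot w\|^2\le v^\top(\dot kw-k\dot w)=\dot k-tk\|\dot w\|^2 .$$
Consequently,
$$S=1+\xi^\top\dot w+D\dot k\ \ge\ 1-\|\xi-tw\|\|\dot w\|+D(1+tk)\|\dot w\|^2.\tag{9}$$
Minimizing over $\|\dot w\|$ proves (4).

*Change of variables.* We have $\nabla T=I-t\nabla w-\tau'(Z)\,w\nabla Z^\top$. The matrix determinant lemma gives
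$$\det\nabla T=(1-\tau'(Z)S)\det(I+tkV)\ \ge\ \min(S,1)\,(1-\tau'(Z))\det(I+tkV).$$
The ratio of the standard Gaussian densities at $T\xi$ and $\xi$ is $e^{tZ-t^2/2}e^{-tDk}$. By (8), its product with $\det\nabla T$ is at least $R/\alpha$. Theorem A.3 now gives $\mathbb E[R\mid X^{-j},y]\le\alpha$. ∎

### B.6 Power: Theorem 4.4

*Preliminaries.* Since $r=\varepsilon-X(\widehat\theta-\beta)$ and $\xi$ is independent of $\varepsilon$,
$$\|r\|=\sqrt n\,(1+o_{\mathbb P}(1)),\qquad |a|=O_{\mathbb P}(1+\mathcal E)=o_{\mathbb P}(\sqrt n).\tag{10}$$
In particular, the fit is regular with probability tending to one.

For fixed $X$, the map $y\mapsto X\widehat\theta$ is a proximal map. It is 1-Lipschitz, and its Jacobian satisfies $0\preceq H\preceq I$ almost everywhere. An offset $\zeta$ has the same effect as replacing $y$ by $y-\zeta$. Hence $V=\Pi(I-H)\Pi$ and
$$n-1-\operatorname{tr}H\le d\le n-1 .$$
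Stein's identity and the Cauchy–Schwarz inequality give
$$\mathbb E[\operatorname{tr}H]=\mathbb E[\varepsilon^\top X(\widehat\theta-\beta)]=o(n).$$
Thus $d/n\to1$ in probability.

*Upper bounds on power.* Compare the model with the null response $y=X\beta-\beta_j\sigma_j\xi+\varepsilon$, whose mean depends only on $X^{-j}$. The log-likelihood ratio has the form
$$\Lambda=\mu_n\frac{\|\xi\|}{\sqrt n}N\ \pm\ \frac{\mu_n^2\|\xi\|^2}{2n}.$$
Here $N$ is standard normal and independent of $\xi$. The sign is plus under the alternative and minus under the null.

A valid test has power at most $\alpha e^c+\mathbb P(\Lambda>c)$ for any $c$. In (a), if $|\mu_n|\le(1-\eta)z$, both terms vanish for $c=(1-\eta)z^2/2$. In (b), $\Lambda$ converges in law to $\mathcal N(\pm\mu^2/2,\mu^2)$. The Neyman–Pearson lemma then bounds the limiting power by $\bar\Phi(z_\alpha-\mu)$.

*Attainment in (a).* By symmetry, assume $\beta_j>0$. Apply Theorem 4.2 with the multiplier $z'=\sqrt z$. With probability tending to one, the lower endpoint of the original interval $I_j$ exceeds
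$$\beta_j-\frac{\|r\|}{\sigma_j}\left[\frac{e^{z'(z'+a)/d}-1}{z'}+\frac{e^{z(z-a)/d}-1}{z}\right].$$
Both exponents are $o_{\mathbb P}(1)$. Since $e^x-1\le x+x^2$ for $|x|\le1$, the bracket is at most
$$\frac1d\left[z+z'+\frac{z'(z'+a)^2+z(z-a)^2}{d}\right]=\frac zn\,(1+o_{\mathbb P}(1)).$$
If $\mu_n\ge(1+\eta)z$, the endpoint is therefore positive with probability tending to one.

*Attainment in (b).* We treat two problems together: the original one, and the translated null problem of B.4. Quantities for the latter carry a star. Theorem 4.2, applied at fixed levels, and (10) give
$$k^\star=O_{\mathbb P}\Big(\frac{1+\mathcal E}n\Big),\qquad k=k^\star+\frac{\mu+o_{\mathbb P}(1)}n.$$
In both problems, then, $k=o_{\mathbb P}(n^{-1/2})$. Since $n-d\le\widehat s+1$, we also have $k(n-d)=o_{\mathbb P}(1)$. Uniformly for bounded $t$,
$$e^{-tnk}\det(I+tkV)=1+o_{\mathbb P}(1).\tag{11}$$

**Step 1: derivatives of the Lasso.** Almost surely, the columns whose optimality constraints are tight are linearly independent (Tibshirani, 2013). For each possible set of such columns and each sign pattern, their coefficients are nonconstant affine functions of $y$. These coefficients are thus nonzero almost surely. It follows that the active set $A$ and its signs are locally constant in $(X,y)$.

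Let $u$ be $\sigma_j$ times the column of $X_A(X_A^\top X_A)^{-1}$ indexed by $j$, or zero if $j\notin A$. Differentiate the active optimality conditions in the direction $v$ of B.5, for which $v^\top w=1$. This gives
$$\frac{\dot r}{\|r\|}=-k(I-H)v-u,\qquad
\dot k=\|u\|^2-k\,u^\top v-k\,\frac{w^\top\dot r}{\|r\|},\qquad
\dot w=\frac{\Pi\dot r}{\|r\|}.\tag{12}$$

**Step 2: $S\to1$.** If $j\in A$, let $M$ project onto the orthogonal complement of the other active columns, and put $\bar\nu=\nu_j/\sigma_j$. Then
$$u=\frac{M(\bar\nu+\xi)}{\|M(\bar\nu+\xi)\|^2}.$$
Choose a deterministic $s_n$ such that $s_n\log(2p)=o(n)$ and $\widehat s\le s_n$ with probability tending to one. There are $e^{o(n)}$ sets of at most $s_n$ columns of $X^{-j}$. Conditionally on $X^{-j}$, Gaussian and chi-square tail bounds, with a union bound over these sets, give
$$\|M\xi\|^2=n(1+o_{\mathbb P}(1)),\qquad |\xi^\top M\bar\nu|\le o_{\mathbb P}(\sqrt n)\,\|M\bar\nu\|.$$
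Therefore
$$\|M(\bar\nu+\xi)\|^2=(n+\|M\bar\nu\|^2)(1+o_{\mathbb P}(1)),\qquad n-\xi^\top M(\bar\nu+\xi)=o_{\mathbb P}(n+\|M\bar\nu\|^2).$$
It follows that
$$\|u\|=O_{\mathbb P}(n^{-1/2}),\qquad n\|u\|^2-\xi^\top u=o_{\mathbb P}(1).$$
Both statements are trivial if $j\notin A$.

For bounded $t$, equation (12) and $v=w+t\dot w$ give $\|\dot w\|\le|k|(1+|t|\|\dot w\|)+\|u\|$. So $\|v\|=O_{\mathbb P}(1)$. Using (12) again, with $k=o_{\mathbb P}(n^{-1/2})$ and $a=o_{\mathbb P}(\sqrt n)$, we obtain
$$\xi^\top\dot w=-\xi^\top u+o_{\mathbb P}(1),\qquad n\dot k=n\|u\|^2+o_{\mathbb P}(1).$$
The equality in (9) now gives $S=1+o_{\mathbb P}(1)$, uniformly for bounded $t$.

We also have $\|\xi-tw\|^2=n(1+o_{\mathbb P}(1))$ for bounded $t$. Together with (11), this shows that in both problems, for every level $\alpha\in(0,1)$ and every compact $C\subset(z_\alpha,\infty)$,
$$(R-1)\,\mathbf 1\{Z\in C\}\to0\quad\text{in probability}.\tag{13}$$

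**Step 3: the limit law.** By (11), the logarithms of the e-values (3) of the translated problem at $t=\pm1$ are $\pm Z^\star-\frac12+o_{\mathbb P}(1)$. Markov's inequality shows that $Z^\star$ is tight.

Theorem 4.3 and (13) give $\limsup\mathbb P(Z^\star\in C)\le\alpha$ for every level $\alpha$ and compact $C\subset(z_\alpha,\infty)$. By tightness and the continuity of $\bar\Phi$,
$$\limsup\mathbb P(Z^\star\ge x)\le\bar\Phi(x)\qquad\text{for all }x.$$
Changing the sign of the feature gives the same bound for $-Z^\star$. Hence $Z^\star$ converges in law to $\mathcal N(0,1)$.

Finally, $Z=Z^\star+\mu+o_{\mathbb P}(1)$. By (13), $R=\mathbf 1\{Z>z_\alpha\}+o_{\mathbb P}(1)$, and so
$$\mathbb E[\min(R,1)]\to\bar\Phi(z_\alpha-\mu).\qquad∎$$

### B.7 Double robustness: Proposition 4.5

The estimate $\widehat\nu_j$ enters (3) only through $a$, so
$$\widehat E_j(\sigma_jt)\le e^{|t|B_j}E_j(\sigma_jt).$$
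The first claim follows from Theorem 3.3 and Markov's inequality. The second follows from Hölder's inequality and the Lasso optimality condition $\|X^\top r\|_\infty\le\lambda$. ∎

### B.8 Nonlinear models: Theorem 5.1

Fix $X^{-j}$ and $y$. For two columns $x$ and $x'$, put $\delta=x-x'$ and define
$$Q\theta=\big(\langle\theta,\Psi(X_i)-\Psi(X_i')\rangle\big)_{i\le n}.$$
Then $\|Q\|_{\mathrm{op}}\le L\|\delta\|$.

Let $\theta$ and $\theta'$ be the two minimizers, and write $U=\|r-r'\|$ and $W=\|\theta-\theta'\|$. The proof of Lemma B.1, now with the strong monotonicity of $\partial g$, gives
$$U^2+\lambda W^2\le(r'-r)^\top Q\theta+r^\top Q(\theta-\theta')\le L\|\delta\|\big(\|\theta\|U+\|r\|W\big).\tag{14}$$
So $r$ and $\theta$ are locally Lipschitz in $x$. By Rademacher's theorem, $v$ is differentiable almost everywhere on $\{r\ne0\}$.

Suppose that $x,x'\in G_t$ and $x-tv=x'-tv'$. Label them so that $\|r\|\le\|r'\|$. The assumptions on $\omega$ give
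$$\|\delta\|\le|t|\|w-w'\|+|t|L_\omega\|w\|_\infty\|\delta\|.$$
By the definition of $G_t$ and (7), it follows that
$$\|\delta\|\le2|t|\|w-w'\|\le2|t|U/\|r\|.$$
Substitute this in (14) and use $2|t|LUW\le\lambda W^2+t^2L^2U^2/\lambda$. The result is
$$U^2\le\Big(\frac{2|t|L\|\theta\|}{\|r\|}+\frac{t^2L^2}\lambda\Big)U^2 .$$
The factor in parentheses is below one, so $U=0$ and $x=x'$. Thus $x\mapsto x-tv$ is injective on $G_t$, and Theorem A.3 completes the proof as in B.3. ∎
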